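\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}{Observation}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\UL}{\mathsf{U_L}}
\newcommand{\UF}{\mathsf{U_F}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\mgame}{\textsc{Permuted Matching}}
\newcommand{\tgame}{\textsc{Incentive Games}}
\newcommand{\tdm}{\textsc{Maximum 3D Matching}}

\title{A Short Proof of APX-Hardness for\\ Stackelberg Equilibria of the Permuted Matching Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blum, Haghtalab, Hajiaghayi, and Seddighin showed that a Stackelberg equilibrium of a large general-sum game can be APX-hard to compute even though best responses are easy. Their proof, for a game called \mgame, composes two reductions and estimates expected distances between random matchings.

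We prove their theorem with one reduction and a short count, starting from the same hardness result for three-dimensional matching. The proof also shows that the game remains hard when its graph is a disjoint union of stars with at most three edges each.
\end{abstract}

\section{Introduction}

In a \emph{Stackelberg game}, a leader announces a randomized strategy and a follower replies with the action that serves her best. When both players' actions are listed explicitly, linear programming finds the leader's best announcement in polynomial time~\cite{CS06}. In many games, however, the actions are combinatorial objects such as paths or matchings, and there are too many to list. For zero-sum games with bilinear payoffs this is often no obstacle, since it is enough to be able to optimize linear functions over the players' actions~\cite{ADH+16}.

Blum, Haghtalab, Hajiaghayi, and Seddighin~\cite{BHHS19} proved that this ability is not enough in general-sum games, unless $\mathrm{P}=\mathrm{NP}$. In their \mgame\ game, a best response is a maximum weight matching, yet computing a Stackelberg equilibrium is APX-hard~\cite[Theorem~4]{BHHS19}. This paper gives a simpler proof of that theorem.

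\subsection{Our Results and Contributions}

An instance of \mgame\ is a graph together with a permutation $\pi$ of its edges. The leader picks a matching $L$ and the follower picks a matching $F$. The follower earns $|L\cap F|$ and the leader earns $|L\cap\pi(F)|$.

\paragraph{The hardness result}
Theorem~\ref{thm:main} gives a constant $\epsilon>0$ for which it is NP-hard to tell whether the leader can earn $n$ or at most $(1-\epsilon)n$, where the graph is a disjoint union of $n$ stars with at most three edges each. No payoff in such a game exceeds $n$. Thus we recover the theorem of~\cite{BHHS19} in the stronger form established in its proof, a \emph{hard gap at gap location $1$}.

\paragraph{The proof}
We turn each element of a three-dimensional matching instance into a star and each triple into a cycle of $\pi$ of length three. The analysis rests on one fact: \emph{in a union of stars, any edge that the follower passes over is played by the leader with probability at most $1/2$.} Hence the leader loses at least $1/2$ for each triple of which the follower takes only a part. The triples that she takes in full are pairwise disjoint, so a large payoff requires a large three-dimensional matching.

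The original proof first reduces to an auxiliary problem, that of maximizing $|M\cap\pi(M)|$ over matchings $M$. To pass from that problem to the game, it bounds four distances in turn: from the leader's random matching to $\pi(F)$, between two independent samples of the leader's strategy, from the leader's matching to $F$, and from $F$ to $\pi(F)$. We need neither the auxiliary problem nor these estimates. The only result we import is Petrank's theorem~\cite{Pet94}, which is also the starting point of~\cite{BHHS19}. Its gap shrinks by a factor of $4$ here, compared with $13$ there.

\paragraph{Supplements}
The two appendices are not needed for Theorem~\ref{thm:main}. As in~\cite{BHHS19}, the main text takes APX-hardness to mean NP-hardness of approximation within some constant factor. For readers who prefer the definition by approximation-preserving reductions, Appendix~\ref{app:exact} gives an L-reduction, using stars with at most five edges. Appendix~\ref{app:incentive} condenses the argument of~\cite{BHHS19} for their positive result, that \tgame\ are solvable in polynomial time given an optimization oracle for the follower.

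\subsection{Related Work}

\paragraph{The original proof}
The closest work is~\cite{BHHS19}, which contains the only earlier proof of the theorem that we know of. Besides the choice of source problem, we take two ideas from it. One is to let $\pi$ tie together the edges that represent a triple. The other is an exchange argument from its Appendix~B, which shows that the follower takes the edges played with probability above $2/3$. It is used there to analyze an approximation algorithm. Our Observation~\ref{obs:half} is the same argument for stars. What we add is the star construction and the use of this argument to prove hardness.

\paragraph{Other hardness results}
Optimal commitment is NP-hard in several classes of extensive-form games~\cite{LC10} and in Bayesian security games~\cite{LCK16}. More recently, Caragiannis et al.~\cite{CKR+26} proved hardness of additive approximation for deterministic commitments in an assignment game. These results concern other games, and we do not use them.

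\paragraph{Three-dimensional matching}
Kann~\cite{Kan91} proved that \tdm\ with bounded occurrences is MAX SNP-complete, and Petrank~\cite{Pet94} placed the hard gap at location~$1$. Ostrovsky and Rosenbaum~\cite[Theorem~2.2]{OR14} give another proof of this gap. Chen and Hall~\cite{CH26} explain how Petrank's formulation relates to the usual one in terms of matchings.

\section{Preliminaries}

We write $\UL(X,F)$ and $\UF(X,F)$ for the expected payoffs of the leader and the follower when the leader plays a mixed strategy $X$ and the follower plays a pure strategy $F$. A \emph{best response} to $X$ is an $F$ that maximizes $\UF(X,F)$. The \emph{payoff of $X$} is the largest value of $\UL(X,F)$ over best responses $F$, so ties are resolved in the leader's favor. A strategy of maximum payoff, together with a best response attaining that payoff, is a \emph{Stackelberg equilibrium}. We denote the maximum by $\Val$. A \emph{$\rho$-approximation} is a strategy with payoff at least $\rho\cdot\Val$.

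An instance of \tdm\ consists of disjoint sets $A,B,C$, with $n$ elements in total, and a set of triples $T\subseteq A\times B\times C$. A \emph{3D matching} is a set of pairwise disjoint triples of $T$, and $\nu$ denotes the largest size of one.

\begin{theorem}[Petrank {\cite[Theorem~4.4]{Pet94}}]\label{thm:petrank}
There is a constant $\gamma>0$ such that it is NP-hard to distinguish instances with $3\nu=n$ from instances with $3\nu\le(1-\gamma)n$, even when every element lies in at most three triples.\footnote{Petrank's objective is the number of elements covered exactly once by a subset of $T$. The form stated here follows because a 3D matching $M$ covers $3|M|$ elements exactly once, and a subset covering every element exactly once is a 3D matching.}
\end{theorem}

\section{The \mgame\ Game}\label{sec:game}

The game is specified by a graph $G=(V,E)$, possibly with parallel edges, and a permutation $\pi$ of $E$. Each player's pure strategies are the matchings of $G$. For a mixed strategy $X$ of the leader, let $p_e$ be the probability that his matching $L$ contains the edge $e$. Taking expectations of $|L\cap\pi(F)|$ and $|L\cap F|$ gives
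\[
\UL(X,F)=\sum_{e\in\pi(F)}p_e
\qquad\text{and}\qquad
\UF(X,F)=\sum_{e\in F}p_e .
\]
When $G$ is a disjoint union of stars, a matching is a choice of at most one edge from each star.

\begin{observation}\label{obs:half}
If $G$ is a disjoint union of stars and $F$ is a best response to $X$, then $p_e\le 1/2$ for every edge $e\notin F$.
\end{observation}

\begin{proof}
The probabilities in a star sum to at most $1$. So if $e\notin F$ had $p_e>1/2$, the follower would gain by taking $e$ and dropping her current edge in that star, if she has one.
\end{proof}

\subsection{Hardness of approximation}\label{sec:hard}

Given an instance of \tdm, we build the following game in polynomial time.

\begin{center}
\framebox{\begin{minipage}{0.86\textwidth}
\textsc{Graph:} For each element $u\in A\cup B\cup C$ there is a separate star. It has one edge, named $u_t$, for each triple $t$ that contains $u$.\\[4pt]
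\textsc{Permutation:} For each triple $t=(a,b,c)$, let $\pi$ map $a_t\mapsto b_t\mapsto c_t\mapsto a_t$.
\end{minipage}}
\end{center}

We call $a_t,b_t,c_t$ the \emph{edges of $t$}. Two triples have edges in a common star exactly when they share an element. Thus a set of triples is a 3D matching if and only if its edges form a matching of $G$.

\begin{lemma}\label{lem:value}
In this game, $\Val\le\frac34(n+\nu)$. If $3\nu=n$, then $\Val=n$.
\end{lemma}

We first deduce the theorem and then prove the lemma.

\begin{theorem}\label{thm:main}
There is a constant $\epsilon>0$ such that, for \mgame\ on a disjoint union of $n$ stars with at most three edges each, it is NP-hard to distinguish $\Val=n$ from $\Val\le(1-\epsilon)n$. Moreover, finding a $\rho$-approximation is NP-hard for every $\rho>1-\epsilon$. In particular, the Stackelberg equilibrium problem for this game is APX-hard.
\end{theorem}

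\begin{proof}
Apply the construction to the instances of Theorem~\ref{thm:petrank} and put $\epsilon=\gamma/4$. By Lemma~\ref{lem:value}, $\Val=n$ in the first case, and $\Val\le\frac34n+\frac14(1-\gamma)n=(1-\epsilon)n$ in the second.

A $\rho$-approximation therefore has payoff above $(1-\epsilon)n$ exactly in the first case. Its payoff is easy to compute: in each star the follower takes an edge with the largest $p_e$, breaking ties by the largest $p_{\pi(e)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:value}]
Let $F$ be a best response to a mixed strategy $X$. Call a triple \emph{full} if $F$ contains all three of its edges, and \emph{partial} if $F$ contains one or two. Let $k$ be the number of partial triples. The full triples form a 3D matching, so
\[
|F|\le 3\nu+2k .
\]
Since $\pi$ permutes the edges of a triple cyclically, each partial triple has an edge in $\pi(F)\setminus F$. By Observation~\ref{obs:half}, at least $k$ of the $|F|$ edges in $\pi(F)$ thus have probability at most $1/2$. Using $|F|\le n$, we get
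\[
\UL(X,F)\;\le\;|F|-\frac k2\;\le\;|F|-\frac{|F|-3\nu}{4}\;=\;\frac34\bigl(|F|+\nu\bigr)\;\le\;\frac34(n+\nu).
\]

If $3\nu=n$, the edges of a maximum 3D matching form a matching $L$ with one edge in every star. When the leader plays $L$ with probability $1$, the only best response is $L$ itself. As $\pi(L)=L$, he earns $n$, which meets the upper bound.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The gap in~\cite{BHHS19} is stated relative to $|V|/2$. To obtain that form, replace each star by two vertices joined by as many parallel edges as the star has. The game is unchanged, and $n=|V|/2$.
\end{remark}

\appendix

\section{An L-Reduction to the \mgame\ Game}\label{app:exact}

We add \emph{spare} edges to the game of Section~\ref{sec:hard}. The star of each element of $B\cup C$ receives one spare edge, which $\pi$ fixes. The star of each element of $A$ receives two spare edges, which $\pi$ swaps.

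\begin{theorem}\label{thm:exact}
In the game with spare edges, $\Val=n-\frac12(|A|-\nu)$. Moreover, if $F$ is a best response to $X$ and $M$ is the 3D matching formed by its full triples, then $\UL(X,F)\le n-\frac12(|A|-|M|)$.
\end{theorem}

\begin{proof}
Consider the $|A|-|M|$ elements of $A$ that $M$ leaves uncovered. Suppose that $F$ has an edge in $k$ of their stars and misses the other $r$. Each of these $k$ edges belongs to a partial triple or to a pair of spare edges in one star, so its cycle under $\pi$ is not contained in $F$. These $k$ cycles are distinct, because no cycle meets the stars of two elements of $A$. Each of them has an edge in $\pi(F)\setminus F$, so Observation~\ref{obs:half} gives
\[
\UL(X,F)\le|F|-\frac k2\le n-r-\frac k2\le n-\frac{|A|-|M|}{2}.
\]
Since $|M|\le\nu$, this also proves the upper bound on $\Val$.

For the lower bound, take the edges of a maximum 3D matching and the spare edges of the uncovered elements of $B\cup C$. Extend this set to a matching $L_1$ by the first spare edge of each uncovered element of $A$, and to a matching $L_2$ by the second. Let the leader play $L_1$ and $L_2$ with probability $1/2$ each. Then $L_1$ contains a most likely edge of every star, so it is a best response. Among the $n$ edges of $\pi(L_1)=L_2$, exactly $|A|-\nu$ have probability $1/2$ and the rest have probability $1$.
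\end{proof}

\tdm\ is APX-complete when every element lies in at most three triples~\cite{Kan91,ACG+99}. Take such an instance and delete the elements that lie in no triple. Each triple meets at most six others, so greedy selection shows that $\nu\ge|T|/7\ge n/21$. By Theorem~\ref{thm:exact},
\[
\Val\le 21\,\nu
\qquad\text{and}\qquad
\nu-|M|\le 2\bigl(\Val-\UL(X,F)\bigr).
\]
The follower's response $F$, and hence $M$, is computable from $X$ in polynomial time. These are the conditions for an L-reduction~\cite{PY91}.

\section{\tgame}\label{app:incentive}

The algorithm and the two inequalities used here are those of~\cite[Theorem~1]{BHHS19}. We only shorten the calculation, by adding the two players' payoffs.

The game has a finite set $E$, a nonempty family $\mathcal S$ of its subsets, and vectors $C,c\in\mathbb Q^E$. Write $w(S)=\sum_{e\in S}w_e$ for a vector $w$. The leader commits to a probability distribution $x$ on $E$ and to incentives $v\in[0,1]^{\mathcal S}$, of which polynomially many may be nonzero. The follower picks $S\in\mathcal S$, and the payoffs are
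\[
\UL=x(S)-v_S+C\cdot x
\qquad\text{and}\qquad
\UF=c(S)-x(S)+v_S .
\]

\begin{theorem}[\cite{BHHS19}]
Suppose that a set $S\in\mathcal S$ maximizing $c(S)-x(S)$ can be found in polynomial time whenever $x$ is a rational distribution on $E$ or the zero vector.\footnote{In~\cite{BHHS19} the oracle takes a vector $x$ and a threshold, and looks for a set with $c(S)-x(S)$ on one side of the threshold. Binary search converts it to the present form. For an oracle accepting all rational $x$ the side does not matter, since replacing $x$ by $2c-x$ negates the sum.} Then a Stackelberg equilibrium can be found in polynomial time.
\end{theorem}

\begin{proof}
Let $f(x)=\max_{S\in\mathcal S}\bigl(c(S)-x(S)\bigr)$, and let $S^*\in\mathcal S$ maximize $c(S)$. The two payoffs sum to at most $C\cdot x+c(S^*)$, and a best response earns the follower at least $f(x)$. Hence
\[
\UL\le C\cdot x+c(S^*)-f(x).
\]
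Offering only the incentive $v_{S^*}=f(x)-c(S^*)+x(S^*)$ makes $S^*$ a best response and attains this bound. The incentive lies in $[0,1]$ because $c(S^*)-x(S^*)\le f(x)\le c(S^*)$.

It remains to maximize $C\cdot x-z$ over distributions $x$ and numbers $z$, subject to $z\ge c(S)-x(S)$ for all $S\in\mathcal S$. The hypothesis supplies $S^*$ and a separation oracle for this linear program, so the ellipsoid method~\cite{GLS88} solves it in polynomial time.
\end{proof}

\end{document}
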